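# How fast can the Holevo bound be attained for pure states?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girotti, Godley and Guţă showed that displaced-null measurements on $n$ copies of a pure state achieve the risk $H/n+o(1/n)$, where $H$ is the Holevo bound. We determine the optimal order of the remainder. For every smooth multi-parameter model and smooth loss we construct an ancilla-free displaced-null scheme with $k$ adaptive rounds whose remainder is $O(k(n^{1/k}-1)/n^2)$, both on average and at almost every parameter value. With about $\log n$ rounds this is $O(\log n/n^2)$.

We prove a matching lower bound for all $k$ and all single-copy measurements. It holds under an explicit geometric condition, which is generic when the number of parameters is smaller than the Hilbert space dimension. We also show that collective measurements reach $O(1/n^2)$ whenever the tangent vectors of the model are linearly independent over $\mathbb C$. Thus collective measurements, which bring no first order gain for pure states, save an unbounded number of copies.

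## I. Introduction and main results

The Holevo bound $H(\theta)$ sets the asymptotic limit on the precision with which several parameters of a quantum state can be estimated [1]. For pure states, Matsumoto showed that a measurement on one copy already attains it [2]. That measurement depends on the unknown parameter, so it has to be learned from the data, either in two stages [3, 4] or sequentially [5].

Girotti, Godley and Guţă [6] found that this step is delicate. Measuring in a basis that contains the preliminary estimate destroys identifiability, and a small rotation of the basis restores it. Their Theorem 2 states that such *displaced-null* measurements on system–ancilla pairs have risk $R_n(\theta)$ with $nR_n(\theta)\to H(\theta)$, and that the estimator is asymptotically normal. Their preliminary stage uses more than $n^{9/10}$ copies. More recently, Li and Liu [7] showed that at a known point a coin toss between two bases can replace the ancilla, and Niu et al. [8] described the optimal observables explicitly.

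These results concern the leading term of the risk. Here we ask how many copies must be spent on learning how to measure, and how this number depends on the amount of feedback.

#### The excess risk of single-copy strategies

We define the *excess risk* and its optimal integrated value by
$$
\mathcal E_n(\theta)=n^2R_n(\theta)-nH(\theta),\qquad \Delta(n,k)=\inf\int_\Theta|\mathcal E_n(\theta)|\,d\theta ,
$$
where the infimum runs over single-copy strategies with at most $k$ adaptive rounds. To leading order, $\mathcal E_n/H$ counts wasted copies, as in the notion of deficiency of Hodges and Lehmann [9]. In this notation the theorem of [6] reads $\mathcal E_n=o(n)$.

The relevant rate is
$$
\phi_k(n)=k\,(n^{1/k}-1),
$$
which decreases from $n-1$ to $\log n$ as $k$ grows. Our first main result, Theorem 1, gives $\Delta(n,k)\ge c\,\phi_k(n)$ as soon as the model is *twisted* at one point, a condition defined in section III. Our second, Theorem 2, gives $\Delta(n,k)\le C\phi_k(n)$ for *every* model, using displaced-null measurements without ancilla. For twisted models we therefore have, uniformly in $k$,
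$$
\Delta(n,k)\asymp k\,(n^{1/k}-1).\tag{1}
$$
Two rounds waste of order $\sqrt n$ copies, and three rounds of order $n^{1/3}$. Unlimited feedback wastes of order $\log n$.

#### The advantage of collective measurements

Theorem 3 shows that the logarithm comes from measuring the copies separately. If the tangent vectors of the model are linearly independent over $\mathbb C$, a collective measurement has $\mathcal E_n=O(1)$. The gap already appears for the qubit phase model $\sqrt{1-w}\,|0\rangle+\sqrt w\,e^{i\theta}|1\rangle$ with $w\ne0,\frac12,1$.

#### Related work

Finite-sample guarantees for collective measurements were obtained in [10, 11], and the completely unknown pure state was treated by symmetry in [12]. We know of no earlier determination of the order of $\mathcal E_n$ for general models. The closest precedent for our logarithm is the added phase variance $\ln\bar n/4\bar n^2$ found by Wiseman, Killip and Berry for adaptive dyne detection [13].

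We borrow several ideas. Combining the van Trees inequality with a dual Holevo bound is due to Gill [14]. Van Trees arguments give logarithmic regret bounds in classical adaptive decision problems [15], and have been applied to sequential quantum tests [16]. Geometrically growing rounds are standard for batched bandits [17]. Our collective measurement combines the pointer coupling of Arthurs and Kelly [18] with Berezin–Toeplitz quantisation [19].

Section II fixes the setting and reviews optimal measurements at a known point. Sections III, IV and V present the three theorems. The proofs are in the appendices.

## II. Achievability of the Holevo bound at a known point

Let $\Theta\subset\mathbb R^m$ be open and bounded. The model consists of unit vectors $\psi_\theta\in\mathbb C^d$ which are $C^\infty$ in $\theta$ on an open neighbourhood $\Theta'$ of $\bar\Theta$. We assume that $\theta\mapsto\rho_\theta=|\psi_\theta\rangle\langle\psi_\theta|$ is injective and has injective differential. For vector valued functions we write
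$$
\nabla_j\xi=\partial_j\xi-\langle\psi|\partial_j\psi\rangle\xi,\qquad \psi_j=\nabla_j\psi .
$$
Then $\psi_j\perp\psi$ and $\partial_j(|\xi\rangle\langle\xi'|)=|\nabla_j\xi\rangle\langle\xi'|+|\xi\rangle\langle\nabla_j\xi'|$.

The loss $L:\Theta'\times\mathbb R^m\to[0,\infty)$ is measurable and locally bounded. It is smooth near the diagonal, vanishes on it, and satisfies $L(\theta,\theta+u)\ge c\min(1,|u|^2)$. For bounded $u$ it follows that
$$
L(\theta,\theta+u)=u^TW(\theta)u+W_3(u,u,u)+O(|u|^4),\tag{2}
$$
with $W>0$ and a symmetric trilinear form $W_3$ depending on $\theta$. Since we study a second order term, we ask more smoothness of the loss than [6] does. The risk is $R_n(\theta)=\mathbb E_\theta L(\theta,\hat\theta_n)$. Constants $c,C>0$ may depend on the model and the loss, but never on $n$ or $k$.

*Strategies.* In each round of a $k$-round strategy, the experimenter chooses a number of fresh copies and one POVM for each of them. Both choices may depend on all earlier rounds and on independent randomness. Each copy is measured once, and $n$ copies are used in total. The case $k=n$ is fully sequential.

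*The Holevo bound.* Let $I_M(\theta)$ be the classical Fisher information matrix of a POVM $M$, to which outcomes of probability zero do not contribute. Matsumoto's theorem [2] states that
$$
H(\theta)=\min_M\operatorname{Tr}\big(W(\theta)I_M(\theta)^{-1}\big),\tag{3}
$$
and that the minimum is attained. This is the only property of $H$ we use.

*Displaced-null bases.* Fix an angle $\delta\in(0,\pi/2)$, as small as desired. Unlike in [6], it does not shrink with $n$, and constants may depend on it. Given an orthonormal basis $(e_a)$ of $\psi_\tau^\perp$, rotate the basis $(\psi_\tau,e_1,\dots,e_{d-1})$ by $\delta$ in the plane of $\psi_\tau$ and $\sum_ae_a$. We call the result the displaced-null basis with frame $(e_a)$. Its overlaps with $\psi_\tau$ are $\cos\delta$ and $-\sin\delta/\sqrt{d-1}$.

**Lemma 1.** *For each $\tau$ there are two displaced-null bases such that the measurement $M_\tau$ which chooses between them by a recorded fair coin attains (3) at $\tau$. Put $V(\theta)=I_{M_\theta}(\theta)^{-1}$ and $K=VWV$. Then every POVM has nonnegative deficit*
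$$
D_M(\theta):=H(\theta)-\operatorname{Tr}\big(K(\theta)I_M(\theta)\big)\ge0 .
$$
*If $I=I_M(\theta)$ is invertible, then*
$$
\operatorname{Tr}\big(W(I^{-1}-V)I(I^{-1}-V)\big)\le\operatorname{Tr}(WI^{-1})-H.\tag{4}
$$

The first statement is the result of Li and Liu [7], with displaced-null bases in place of their unbiased ones. The second is the dual Holevo bound [14]. By (4), $V$ does not depend on the choice of optimal measurement, as also observed in [8]. A short proof is included in Appendix A.

## III. Why single-copy measurements cannot have bounded excess risk

### A. Regular and twisted points

We call $\theta$ *regular* if $\psi_1,\dots,\psi_m$ are linearly independent over $\mathbb C$. The real-linear map
$$
\mathcal Az=\sum_{i,j}K_{ij}\,\langle z|\psi_j\rangle\,\psi_i\tag{5}
$$
is symmetric for the inner product $\operatorname{Re}\langle\cdot|\cdot\rangle$. Let $E$ be the real span of its eigenvectors with positive eigenvalue. Let $y_j$ be the projection of $\psi_j$ onto $E$ for this inner product. We call a smooth real matrix function $A(\theta)$ *admissible* if $\sum_{i,j}A_{ij}|y_j\rangle\langle\psi_i|$ is selfadjoint throughout its domain.

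**Lemma 2.** *Near a regular point, $V$, $H$ and $y_j$ are smooth, $4\langle y_i|y_j\rangle=(V^{-1})_{ij}$, and $K$ is admissible.*

The proof is in Appendix A. We say that the model is *twisted* at a regular point $\theta_0$ if, for some $l$ and some $A$ admissible near $\theta_0$,
$$
\operatorname{Im}\langle y_l|\zeta\rangle\ne0\ \text{ at }\theta_0,\qquad\text{where }\ \zeta=\sum_{i,j}\nabla_i(A_{ij}y_j).\tag{6}
$$
Since the $y_j$ have real inner products, this number equals $\sum_{i,j}A_{ij}\operatorname{Im}\langle y_l|\nabla_iy_j\rangle$.

To see what (6) means, note that an optimal basis can be given phases in which $\psi$ and all $y_l$ have real coordinates. If it is to stay optimal as $\theta$ moves, $\zeta$ should have real coordinates too. Condition (6) forbids this.

**Proposition 1.**

1. *Suppose all $\langle\psi_i|\psi_j\rangle$ are real on $\Theta$, that is, the quantum Cramér–Rao bound (QCRB) is achievable. Then every point of $\bar\Theta$ is regular. The model is twisted at every point of $\Theta$ where the tensor $\kappa_{lij}=\operatorname{Im}\langle\psi_l|\nabla_i\psi_j\rangle$ is nonzero.*
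2. *Let $m\le d-1$, and fix the loss, $\theta_0$ and $\psi_{\theta_0}$. Write $\psi_\theta\propto\psi_{\theta_0}+z(\theta)$ with $z(\theta)\perp\psi_{\theta_0}$. The model is twisted at $\theta_0$ for all values of $(\partial z(\theta_0),\partial^2z(\theta_0))$ in an open dense set of full measure.*

The proof is in Appendix B. It also shows that the qubit phase model of the introduction has $\kappa=w(1-w)(1-2w)$.

### B. The lower bound

The main step is to show that no measurement is nearly optimal at all points of a small grid. We cannot simply expand $D_M$ in $\theta$, because the Fisher information of nearly null measurements varies arbitrarily fast. The following bound is nevertheless uniform in $M$.

**Lemma 3.** *If the model is twisted at $\theta_0\in\Theta$, there are a ball $U\subset\Theta$ around $\theta_0$ and constants $c,s_0>0$ such that, for all POVMs $M$, all $\theta\in U$ and all $0<s\le s_0$,*
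$$
\sum_{z\in\{-1,0,1\}^m}D_M(\theta+sz)\ge cs^2 .
$$

After $t$ copies the parameter is only known to within about $t^{-1/2}$, so the next copy should suffer a deficit of order $1/t$. Our first theorem makes this precise, with no unbiasedness assumption.

**Theorem 1.** *Let the model be twisted at $\theta_0\in\Theta$, and let the prior density $\pi$ be the square of a smooth function with compact support in $U$. There are $c,n_0>0$ such that for all $n\ge n_0$ and $k\ge1$, every $k$-round strategy and every estimator satisfy*
$$
\int\mathcal E_n(\theta)\,\pi(\theta)\,d\theta\ \ge\ c\,\phi_k(n)\ \ge\ c\log n .
$$

Lemma 3 and Theorem 1 are proved in Appendices C and D.

## IV. Multi-round displaced-null scheme

In this section the model is arbitrary. We do not assume that $H$ is differentiable or that $M_\tau$ is continuous in $\tau$.

### A. The estimator for one round

Let $p^\tau(\theta)$ and $I_\tau(\theta)$ be the outcome distribution and the Fisher information of $M_\tau$ at $\theta$. In Appendix E we construct a radius $s_1>0$ and maps $g_\tau:\mathbb R^{2d}\to\mathbb R^m$ such that, for $|\theta-\tau|\le s_1$,
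$$
g_\tau(p^\tau(\theta))=\theta,\qquad \frac{\partial g_\tau}{\partial p_x}(p^\tau(\theta))=I_\tau(\theta)^{-1}\partial_\theta\log p^\tau_x(\theta).\tag{7}
$$
These maps and each of their derivatives are bounded uniformly in $\tau$.

The first round needs no reference point. It measures each copy in a basis drawn uniformly from a fixed finite family whose statistics determine every state. Its outcome distribution $p^*(\theta)$ is an embedding near $\bar\Theta$. Hence there is a smooth compactly supported map $g_*$ with $g_*(p^*(\theta))=\theta$ on $\bar\Theta$.

A round with $N$ copies, empirical distribution $\hat p$ and map $g$ returns the bias-corrected estimate
$$
g(\hat p)-\frac{\mathcal Lg(\hat p)}{2N},\qquad \mathcal Lg(p)=\sum_{x,x'}(p_x\delta_{xx'}-p_xp_{x'})\,\partial_x\partial_{x'}g(p).\tag{8}
$$
The correction prevents the biases of many rounds from accumulating.

### B. Achieving the optimal order

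Let $2\le k\le\log n$ and $\alpha=n^{1/k}$, and let $B\ge1$ be a large constant. The rounds have sizes
$$
n_r=\lceil\alpha^r+B\log n\rceil\quad(r<k),\qquad n_k=n-\sum_{r<k}n_r .
$$
Denote the estimate (8) from round $r$ by $\vartheta_r$. Round $r\ge2$ uses $M_{\tau_r}$ and $g_{\tau_r}$, where $\tau_r$ is a point of $\bar\Theta$ nearest to $\vartheta_{r-1}$. The final estimator uses every round:
$$
\hat\theta_n=\frac1n\sum_{r=1}^kn_r\vartheta_r .
$$

**Theorem 2.** *For every model and loss as in section II there are $B,C,n_0$ such that the following hold for $n\ge n_0$ and $2\le k\le\log n$.*

1. *$\int_\Theta|\mathcal E_n(\theta)|\,d\theta\le C\phi_k(n)$.*
2. *$|\mathcal E_n(\theta)|\le C(\theta)\phi_k(n)$, where $C(\theta)$ is finite almost everywhere and bounded on compact sets of regular points.*
3. *$\sup_{\theta\in\Theta}|nR_n(\theta)-H(\theta)|\le Cn^{-(k-1)/(2k)}$. Moreover, $\sqrt n(\hat\theta_n-\theta)\to N(0,V(\theta))$ in law for every $\theta\in\Theta$ and every such sequence $k=k(n)$.*

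The proof is in Appendix E. Part 3 contains the conclusions of Theorem 2 of [6].

For $k>\log n$ we use $k'=\lfloor\log n\rfloor$ rounds, for which $\phi_{k'}(n)\le C\log n$. For $k=1$ the first round alone has $\mathcal E_n=O(n)$. Thus $\Delta(n,k)\le C\phi_k(n)$ for all $k$, and Theorem 1 yields (1).

### C. Models for which the QCRB is achievable

For these models, which include all one-parameter families, the condition in Proposition 1 is also necessary for (1).

**Proposition 2.** *Suppose the QCRB is achievable on $\Theta$. If $\kappa\not\equiv0$, then (1) holds. If $\kappa\equiv0$, then $\Delta(n,2)=O(n^{1/3})$, so (1) fails.*

The proof is in Appendix F.

## V. Achieving bounded excess risk with collective measurements

A single-copy strategy has to commit to measurements before $\theta$ is well known. A collective measurement can avoid this. We choose functions on the manifold of pure states which return $\theta$ on the model, and whose differentials are the optimal ones at all nearby points of the model at once. They can be chosen to Poisson commute. Their quantisations on $n$ copies then commute up to $O(n^{-2})$, which is enough to measure them jointly at bounded cost.

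**Theorem 3.** *If every point of $\bar\Theta$ is regular, there are collective measurements on $n$ copies and estimators with*
$$
\sup_n\,\sup_{\theta\in\Theta}|\mathcal E_n(\theta)|<\infty .
$$

The proof is in Appendix G. The theorem covers all models with achievable QCRB. By Proposition 1, Theorems 1 and 3 both apply to a generic model with $m\le d-1$, restricted to a small ball.

## VI. Conclusions and outlook

Displaced-null measurements approach the Holevo bound with integrated excess risk $O(k(n^{1/k}-1))$ for every smooth pure state model. For twisted models no single-copy strategy with $k$ rounds has a better order. Matsumoto's equivalence between single-copy and collective measurements therefore fails at the next order, where the two differ by $\log n$ copies in order of magnitude.

We have not determined the constants in (1), or their dependence on $d$. The lower bound leaves open models with $m\ge d$, which have no regular points. It would also be interesting to know whether the logarithm survives when each copy may be measured weakly several times.

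## References

[1] A. S. Holevo, *Probabilistic and Statistical Aspects of Quantum Theory* (Edizioni della Normale, 2011).

[2] K. Matsumoto, J. Phys. A **35**, 3111 (2002).

[3] R. D. Gill and S. Massar, Phys. Rev. A **61**, 042312 (2000).

[4] M. Hayashi and K. Matsumoto, "Statistical model with measurement degree of freedom and quantum physics", in *Asymptotic Theory of Quantum Statistical Inference* (World Scientific, 2005).

[5] A. Fujiwara, J. Phys. A **39**, 12489 (2006).

[6] F. Girotti, A. Godley and M. Guţă, J. Phys. A **57**, 245304 (2024); arXiv:2310.06767.

[7] W. Li and J. Liu, "The exact information cost of randomized measurements in quantum metrology", arXiv:2611.00599.

[8] C. Niu, J.-X. Liu, C. Wu, J. Fan and S. Yu, "Explicit Holevo Cramér-Rao bound and its single-copy attainability", arXiv:2612.24809.

[9] J. L. Hodges and E. L. Lehmann, Ann. Math. Statist. **41**, 783 (1970).

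[10] Y. Yang, G. Chiribella and M. Hayashi, Commun. Math. Phys. **368**, 223 (2019).

[11] N. Ning, "Constructive finite-sample collective quantum inference", arXiv:2611.36341.

[12] M. Hayashi, J. Phys. A **31**, 4633 (1998).

[13] H. M. Wiseman and R. B. Killip, Phys. Rev. A **57**, 2169 (1998); D. W. Berry and H. M. Wiseman, Phys. Rev. A **63**, 013813 (2000).

[14] R. D. Gill, arXiv:math/0512443; see also R. D. Gill and B. Y. Levit, Bernoulli **1**, 59 (1995).

[15] N. B. Keskin and A. Zeevi, Oper. Res. **62**, 1142 (2014).

[16] "The price of learning how to measure in sequential quantum tests", arXiv:2612.47396.

[17] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg, Ann. Statist. **44**, 660 (2016).

[18] E. Arthurs and J. L. Kelly, Bell Syst. Tech. J. **44**, 725 (1965).

[19] M. Bordemann, E. Meinrenken and M. Schlichenmaier, Commun. Math. Phys. **165**, 281 (1994); A. Karabegov and M. Schlichenmaier, J. Reine Angew. Math. **540**, 49 (2001); M. Schlichenmaier, Adv. Math. Phys. **2010**, 927280 (2010).

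## Appendix A: Proofs of Lemmas 1 and 2

By diagonalising its density, any POVM can be refined to the rank one form $|v\rangle\langle v|\,d\mu$. Here $v$ is a unit vector depending on the outcome, and $\mu$ has mass $d$. Refining does not decrease the Fisher information, so we work with this form.

Put $f=\langle v|\psi\rangle$, $f_j=\langle v|\psi_j\rangle$ and $\omega=\bar f/|f|$, with $\omega=1$ if $f=0$. We have $\partial_j|f|^2=2\operatorname{Re}(\bar ff_j)$. For $u\in\mathbb R^m$ and $z=\sum_ju_j\psi_j$ this gives
$$
u^TI_Mu\le4\int\big(\operatorname{Re}\,\omega\langle v|z\rangle\big)^2d\mu=2\|z\|^2+2\operatorname{Re}S_M(z),\qquad S_M(z)=\int\omega^2\langle v|z\rangle^2d\mu.\tag{A1}
$$
Equality holds if $f\ne0$ almost everywhere. A displaced-null basis is a real orthogonal transform of $(\psi,e_1,\dots,e_{d-1})$. It therefore has $\omega^2=1$ and $S_M(z)=\sum_a\langle e_a|z\rangle^2$ on $\psi^\perp$.

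*Proof of Lemma 1.* Let $M$ attain (3). Since $|S_M(z)|\le\|z\|^2$, Takagi's factorisation gives an orthonormal basis of $\psi^\perp$ and angles $\beta_a$ with $S_M(z)=\sum_a\cos(2\beta_a)\langle e_a|z\rangle^2$. This is the average of the forms belonging to the two frames $(e^{\pm i\beta_a}e_a)$. By (A1), the mixture of the two displaced-null bases has Fisher information at least $I_M$, so it is optimal.

For any $M$, a recorded coin realises the information $I_t=(1-t)V^{-1}+tI_M$. The derivative of $\operatorname{Tr}(WI_t^{-1})$ at $t=0$ is $D_M$, which is therefore nonnegative. The left side of (4) expands to $\operatorname{Tr}(WI^{-1})-H-D_M$. ∎

*Proof of Lemma 2.* For the moment let $K\ge0$ in (5) be any real symmetric matrix. Since $\mathcal A(iz)=-i\mathcal Az$, multiplication by $i$ exchanges the positive and negative eigenspaces. Hence
$$
\mathcal Az=\sum_a\lambda_a\langle z|e_a\rangle e_a,\qquad\lambda_a>0,
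$$
where the $e_a$ span $E$ and are orthonormal in $\mathbb C^d$. In particular $\sum K_{ij}f_if_j=\sum_a\lambda_a\langle v|e_a\rangle^2$. Using (A1) and $\operatorname{Re}w^2=|w|^2-2(\operatorname{Im}w)^2$, we obtain
$$
\operatorname{Tr}(KI_M)\le\mathcal C(K)-4\sum_a\lambda_a\int\big(\operatorname{Im}\,\omega\langle v|e_a\rangle\big)^2d\mu,\qquad \mathcal C(K)=2\sum_{i,j}K_{ij}\langle\psi_i|\psi_j\rangle+2\sum_a\lambda_a.\tag{A2}
$$
A displaced-null basis whose frame contains the $e_a$ attains $\mathcal C(K)$. So $\mathcal C(K)=\max_M\operatorname{Tr}(KI_M)$, and $\mathcal C(VWV)=H$ by Lemma 1.

If the point is regular and $K>0$, the range $E\oplus iE$ of $\mathcal A$ is the complex span of the $\psi_j$. There are then exactly $m$ positive eigenvalues. Their sum and their spectral projection are thus real-analytic in $(K,\psi_1,\dots,\psi_m)$.

For real $m\times m$ matrices $X$, let $\Phi(X)=2\operatorname{Tr}(WX)-\mathcal C(X^TWX)$. This is a minimum of concave functions, so it is concave. Testing with $M_\theta$ gives
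$$
\Phi(X)\le H-\operatorname{Tr}\big(W(X-V)V^{-1}(X-V)^T\big),\qquad\Phi(V)=H .
$$
Hence $V$ is the unique maximiser, and the Hessian there is negative definite. The implicit function theorem gives an analytic branch of critical points, which are maximisers by concavity. So $V$, $H$ and $y_j$ are real-analytic functions of $(\psi_1,\dots,\psi_m,W)$, and therefore smooth in $\theta$.

Return to $K=VWV$. Locally uniformly around a regular point, (A2) gives
$$
D_M(\theta)\ge c\int\eta_v(\theta)^2d\mu,\qquad \eta_v=\max_j\big|\operatorname{Im}\,\omega\langle v|y_j\rangle\big|.\tag{A3}
$$
For $M=M_\theta$, (A2) forces every $\omega\langle v|e_a\rangle$ to be real. Then $\operatorname{Re}(\omega f_j)=\omega\langle v|y_j\rangle$, and equality in (A1) gives $(V^{-1})_{ij}=4\langle y_i|y_j\rangle$.

Finally, write $\psi_j=\sum_a(P_{aj}+iQ_{aj})e_a$ with $P,Q$ real, so that $y_j=\sum_aP_{aj}e_a$. The matrix $(P+iQ)K(P+iQ)^T=\operatorname{diag}(\lambda_a)$ is real, so $PKQ^T$ is antisymmetric. The operator $\sum K_{ij}|y_j\rangle\langle\psi_i|$ has matrix $PKP^T-iPKQ^T$, which is selfadjoint. ∎

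## Appendix B: Proof of Proposition 1 on twisted models

For part 1, the Gram matrix of the $\psi_j$ is real and positive definite on $\bar\Theta$, so all these points are regular. The real span of the $\psi_j$ is invariant under $\mathcal A$, and $\mathcal A$ is positive definite on it. This span therefore equals $E$, and $y_j=\psi_j$. Every constant real symmetric $A$ is then admissible. Since $\nabla_i\psi_j-\nabla_j\psi_i$ is a multiple of $\psi$, the tensor $\kappa_{lij}$ is symmetric in $i,j$. The choice $A_{ij}=\kappa_{lij}(\theta_0)$, for a suitable $l$, gives (6).

For part 2, take $A=K$. By Appendix A, the number in (6) is a real-analytic function of $(\partial z(\theta_0),\partial^2z(\theta_0))$ on the set where $\partial z(\theta_0)$ has complex rank $m$. That set is open, connected and of full measure. It suffices to show that the function is not identically zero. Up to a unitary and a shift of $\theta$, we may test it on
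$$
\psi_\theta=\sqrt{1-mw}\,|0\rangle+\sqrt w\sum_{j=1}^me^{i\theta_j}|j\rangle .
$$
With $N_j=|j\rangle\langle j|-w$ we have $\psi_j=iN_j\psi$. The Gram matrix is $w\delta_{ij}-w^2$, and $\kappa_{lij}=\langle\psi|N_lN_iN_j|\psi\rangle$. As $w\to0$ we get $\kappa_{lij}=w\delta_{li}\delta_{lj}+O(w^2)$ and, by Lemma 2, $K=(4w)^{-2}(W+O(w))$. Thus
$$
\sum_{i,j}K_{ij}\kappa_{lij}=\frac{W_{ll}+O(w)}{16w},
$$
which is nonzero for small $w$. ∎

## Appendix C: Proof of Lemma 3

Choose $U$ and $s_0\le1$ so that (A3) holds at all grid points and $|\operatorname{Im}\langle y_l|\zeta\rangle|\ge c$ on $U$. Fix an outcome $v$. All constants below are independent of $v$ and $M$. Define the smooth functions
$$
g_j=\langle v|y_j\rangle,\qquad Z=\langle v|\zeta\rangle,\qquad h_j=\operatorname{Im}(\bar fg_j),\qquad w=\operatorname{Im}(\bar fZ),\qquad q=\operatorname{Im}(\bar g_lZ).
$$
Then $\int q\,d\mu=\operatorname{Im}\langle y_l|\zeta\rangle$. Admissibility gives the identity
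$$
\sum_{i,j}\partial_i(A_{ij}h_j)=w+\operatorname{Im}\sum_{i,j}A_{ij}\langle v|y_j\rangle\langle\psi_i|v\rangle=w.\tag{C1}
$$

Put $\eta=\max_z\eta_v(\theta+sz)$, $\varepsilon=\eta/s+s$ and $\varrho=|f(\theta)|+s$. At each grid point, $|h_j|\le|f|\eta\le C\varrho\eta$. A polynomial of degree two is determined by its values on $\{-1,0,1\}^m$. Applying this to the Taylor polynomial of $z\mapsto h_j(\theta+sz)$, we find at $\theta$
$$
|h_j|+s|\partial h_j|+s^2|\partial^2h_j|\le C(\varrho\eta+s^3)\le C\varrho s\varepsilon .
$$
With (C1) this gives
$$
|h_l|+|\partial h_l|+|w|\le C\varrho\varepsilon,\qquad|\partial w|\le C\varrho\varepsilon/s.\tag{C2}
$$
For any complex number $a$ we also have
$$
|a|\,|q|\le|g_l|\,|\operatorname{Im}(\bar aZ)|+|Z|\,|\operatorname{Im}(\bar ag_l)|,\tag{C3}
$$
as one sees by multiplying $a,g_l,Z$ by a common phase that makes $a$ real. We claim that $q^2\le C\varepsilon$ at $\theta$.

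*Case $|f|\ge s$.* Here $\varrho\le2|f|$. Taking $a=f$ in (C3) and using (C2) gives $|q|\le C\varepsilon$. The claim follows because $q$ is bounded.

*Case $|f|<s$.* Here $\varrho\le2s$, and
$$
\partial_ih_l=\operatorname{Im}(\bar f_ig_l)+O(s),\qquad\partial_iw=\operatorname{Im}(\bar f_iZ)+O(s).
$$
By (C2) both imaginary parts are $O(\varepsilon)$. Taking $a=f_i$ in (C3) gives $|f_i||q|\le C\varepsilon$ for every $i$. Now $y_l$ is a complex combination of the $\psi_i$ with bounded coefficients, so $|q|\le C|g_l|\le C\max_i|f_i|$. The claim follows again.

Integrating the claim, and using Cauchy–Schwarz and (A3), we get
$$
c\le\int q^2d\mu\le Cs+\frac Cs\Big(\sum_zD_M(\theta+sz)\Big)^{1/2}.
$$
For $s_0$ small enough the term $Cs$ is at most $c/2$, and the lemma follows. ∎

## Appendix D: Proof of Theorem 1 on single-copy strategies

We may condition on the auxiliary randomness and refine all POVMs to rank one. Draw $\theta$ from $\pi$, and put $\bar R=\mathbb EL(\theta,\hat\theta_n)$ and $\bar H=\mathbb EH(\theta)$. Since $\phi_k(n)\le n$, we may assume $n\bar R\le\bar H+1$.

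Let $M_t$ be the POVM used on copy $t$, and let $\ell_t$ be the score of its outcome. Given $\theta$ and the past, $\ell_t$ has mean zero and covariance $I_{M_t}(\theta)$, which is bounded by (A1). Let $\mathcal F_r$ denote the data from the first $r$ rounds, and let $n_r$ be the size of round $r$. It is $\mathcal F_{r-1}$-measurable.

The posterior density $\pi_r$ is smooth and compactly supported in $U$. Its score $S_r=\partial\log\pi_r$ is the sum of $\partial\log\pi$ and the $\ell_t$ from those rounds. Therefore
$$
J_r:=1+\mathbb E\big[|S_r|^2\,\big|\,\mathcal F_r\big]\qquad\text{satisfies}\qquad\mathbb E[J_r|\mathcal F_{r-1}]\le J_{r-1}+Cn_r.\tag{D1}
$$

*Step 1: the excess dominates the total deficit.* For small $u$, Taylor's formula gives $L(\theta,\theta+u)=u^T\tilde W(\theta,u)u$, with $\tilde W>0$ smooth and $\tilde W(\theta,0)=W$. Take a smooth cutoff $0\le\chi\le1$ with small support, equal to one near $0$, and define
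$$
F(\theta,\vartheta)=\chi(u)\,VW^{1/2}\tilde W^{1/2}u,\qquad u=\vartheta-\theta .
$$
Then $F^TK^{-1}F\le L$ and $F=VWu+O(|u|^2)$. The function $-\operatorname{div}_\theta F$ is smooth, is bounded, and equals $H$ at $u=0$. Since $VW$ is invertible, there is a smooth vector field $b(\theta)$ such that, for all $\vartheta$,
$$
-\operatorname{div}_\theta F=H+b\cdot F+O(L),\qquad -\operatorname{div}_\theta F=H+O(\sqrt L).\tag{D2}
$$
Set $\vartheta=\hat\theta_n$. Integration by parts against the posterior gives
$$
\mathbb E[F\cdot S_k|\mathcal F_k]=-\mathbb E[\operatorname{div}_\theta F|\mathcal F_k].\tag{D3}
$$
Hence $\mathbb E[F\cdot(S_k-b)]=\bar H+O(\bar R)$. Write $\mathcal D=\sum_t\mathbb ED_{M_t}(\theta)$ for the total deficit. Orthogonality of the scores gives
$$
2n\,\mathbb E[F\cdot(S_k-b)]\le n^2\bar R+\mathbb E\big[(S_k-b)^TK(S_k-b)\big]\le n^2\bar R+C+n\bar H-\mathcal D .
$$
Since $n\bar R$ is bounded, we conclude that
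$$
n^2\bar R-n\bar H\ge\mathcal D-C.\tag{D4}
$$

*Step 2: the final posterior is sharp.* We have $|F|\le C\sqrt L$. Together with (D3), the second part of (D2) and Cauchy–Schwarz, this gives $c\le\mathbb E[H|\mathcal F_k]\le C\big(\mathbb E[L|\mathcal F_k]\,J_k\big)^{1/2}$. Thus
$$
\mathbb E[1/J_k]\le C\bar R\le C/n.\tag{D5}
$$

*Step 3: the deficit in one round.* We have $\int|\partial\pi_r|\le\sqrt{J_r}$. Take $s=c_1/\sqrt{J_r}$ with a small constant $c_1\le s_0$. Then
$$
\int\min_z\pi_r(\theta+sz)\,d\theta\ge1-\sum_z\|\pi_r(\cdot+sz)-\pi_r\|_1\ge1-3^m\sqrt m\,c_1\ge\tfrac12 .
$$
Multiply the inequality of Lemma 3 by this minimum and integrate. For every POVM $M$ we obtain
$$
\int D_M\,\pi_r\,d\theta\ge c/J_r.\tag{D6}
$$

*Step 4: summing over rounds.* The POVMs of round $r$ are determined by $\mathcal F_{r-1}$. By (D6), (D1) and the inequality of arithmetic and geometric means,
$$
\mathcal D\ge c\sum_{r=1}^k\mathbb E\frac{n_r}{J_{r-1}}\ge c'\,\mathbb E\sum_{r=1}^k\Big(\frac{J_r}{J_{r-1}}-1\Big)\ge c'\,\mathbb E\,\phi_k(J_k/J_0).
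$$
The function $y\mapsto\phi_k(1/y)$ is convex and decreasing. Jensen's inequality and (D5) give $\mathcal D\ge c'\phi_k(c''n)$ for a constant $c''\in(0,1)$. Since $\phi_k$ is concave and $\phi_k(1)=0$, for large $n$ we have
$$
\phi_k(c''n)\ge\frac{c''n-1}{n-1}\,\phi_k(n).
$$
Finally $\phi_k(n)\ge\log n$, so the constant in (D4) is absorbed for $n\ge n_0$, with $n_0$ independent of $k$. ∎

## Appendix E: Proof of Theorem 2 on the multi-round scheme

*Step 1: construction of $g_\tau$.* Let $\tau$ range over a compact neighbourhood of $\bar\Theta$ in $\Theta'$. The first-round measurement has Fisher information at least $\sum_x\partial p^*_x\,\partial p_x^{*T}\ge c\mathbf 1$. So $H$ is bounded by (3), and $I_\tau(\tau)\ge c\mathbf 1$. Also $p^\tau_x(\tau)\ge c$, and all derivatives of $p^\tau$ are bounded uniformly in $\tau$. These lower bounds thus persist on a ball of fixed radius around $\tau$.

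Consider the affine map $a_\tau(p)=\tau+V(\tau)\sum_xp_x\,\partial\log p_x^\tau(\tau)$. The composition $a_\tau\circ p^\tau$ fixes $\tau$ and has derivative $\mathbf 1$ there. By the inverse function theorem it has an inverse on a ball of fixed radius, with uniformly bounded derivatives. For $p$ near $p^\tau(\tau)$ put $\vartheta=(a_\tau\circ p^\tau)^{-1}(a_\tau(p))$ and
$$
g_\tau(p)=\vartheta+I_\tau(\vartheta)^{-1}\sum_x\big(p_x-p^\tau_x(\vartheta)\big)\,\partial\log p^\tau_x(\vartheta).
$$
At $p=p^\tau(\theta)$ we have $\vartheta=\theta$, and the terms containing the derivative of $\vartheta$ cancel. This gives (7). Multiplying by a cutoff of fixed width centred at $p^\tau(\tau)$ extends $g_\tau$ to $\mathbb R^{2d}$. We take $s_1$ much smaller than all the radii above and than the width of the neighbourhood.

*Step 2: the cost of a wrong reference point.* Let $G_\tau(\theta)=\operatorname{Tr}\big(W(\theta)I_\tau(\theta)^{-1}\big)$. On a ball of fixed radius around $\tau$ it has uniformly bounded $C^2$ norm, and by (3)
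$$
G_\tau\ge H,\qquad G_\tau(\tau)=H(\tau).
$$
Locally, $H$ is thus the minimum of a family bounded in $C^2$, so it is Lipschitz and semiconcave. If $H_s(\theta)$ denotes its average over the ball $B(\theta,s)$, then near $\bar\Theta$
$$
H_s\le H+Cs^2.\tag{E1}
$$
For $s\le s_1$ let $\Gamma(\theta,s)=\sup_{|\tau-\theta|\le s}\big(G_\tau(\theta)-H(\theta)\big)$. The Lipschitz property gives $\Gamma(\theta,s)\le Cs$.

For a sharper bound, let $|\tau-\theta|\le s$ and $\sigma=2\tau-\theta$. Second differences of $G_\tau$ and $G_\theta$ give
$$
G_\tau(\theta)\le2H(\tau)-H(\sigma)+Cs^2,\qquad2H(\tau)\le2G_\theta(\tau)\le H(\theta)+G_\theta(\sigma)+Cs^2 .
$$
So $G_\tau(\theta)-H(\theta)\le(G_\theta-H)(\sigma)+Cs^2$. By (E1), the right side is at most the average of $G_\theta-H$ over $B(\sigma,s)$, plus $Cs^2$. The function $G_\theta-H$ is nonnegative and $B(\sigma,s)\subset B(\theta,3s)$. Therefore
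$$
\Gamma(\theta,s)\le\tilde\Gamma(\theta,s):=3^m(H-H_{3s})(\theta)+Cs^2 .
$$
By (E1) we can take $\tilde\Gamma\ge0$ near $\bar\Theta$. Let $\chi\ge1_\Theta$ be a smooth cutoff supported there. Since $\int\chi(H-H_{3s})=\int(\chi-\chi_{3s})H=O(s^2)$, we get
$$
\int_\Theta\tilde\Gamma(\theta,s)\,d\theta\le Cs^2.\tag{E2}
$$
By Alexandrov's theorem, a semiconcave function has a second order Taylor expansion almost everywhere. Hence also
$$
\Gamma(\theta,s)\le C(\theta)s^2,\tag{E3}
$$
with $C(\theta)$ finite almost everywhere. By Lemma 2, $C(\theta)$ is bounded on compact sets of regular points.

*Step 3: one round.* Consider (8) with true distribution $p$, and put $\xi=\hat p-p$. The third moments of $\xi$ are $O(N^{-2})$, and $\mathbb E|\xi|^q=O(N^{-q/2})$ for each $q$. The difference between (8) and $g(p)$ is $a_1+a_2+a_3$, where
$$
a_1=Dg\,\xi,\qquad a_2=\tfrac12D^2g(\xi,\xi)-\frac{\mathcal Lg}{2N},\qquad a_3=\tfrac16D^3g(\xi,\xi,\xi)-\frac{D\mathcal Lg\,\xi}{2N}+O\Big(|\xi|^4+\frac{|\xi|^2}N\Big).
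$$
All coefficients are evaluated at $p$. Each $a_i$ is $O(N^{-i/2})$ in every $L^q$, and $\mathbb Ea_1=\mathbb Ea_2=0$. The expectations of $a_3$, $a_1a_2^T$ and $a_1^{\otimes3}$ are $O(N^{-2})$. So $e=N(a_1+a_2+a_3)$ satisfies
$$
|\mathbb Ee|\le C/N,\quad \mathbb Eee^T=N^2\,\mathbb Ea_1a_1^T+O(1),\quad|\mathbb Ee^{\otimes3}|\le CN,\quad\mathbb E|e|^4\le CN^2.\tag{E4}
$$
When (7) applies, $N\,\mathbb Ea_1a_1^T=I_\tau(\theta)^{-1}$.

*Step 4: combining the rounds.* Since $\alpha\ge e$, we have $n_k\ge n/3$ for large $n$. This step uses only the following properties of the schedule:
$$
n_r\ge B\log n\ge k,\qquad n_{r'}\le3n_r\ \text{ for }r'<r.\tag{E5}
$$
Fix $\theta\in\Theta$. Let $\Omega_r$ be the event that $|\tau_{r'}-\theta|\le s_1$ for all $2\le r'\le r$. It is determined before round $r$. On $\Omega_r$ we have $|\tau_{r+1}-\theta|\le2|\vartheta_r-\theta|\le C(|\xi|+1/n_r)$. Hoeffding's inequality gives
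$$
\mathbb P\big(\Omega_r,\ |\tau_{r+1}-\theta|>s\big)\le Ce^{-cn_rs^2}\qquad(s\ge0).\tag{E6}
$$
We fix $B$ so large that $\mathbb P(\Omega_k^c)\le Cn^{-2}$.

Put $e_r=n_r(\vartheta_r-\theta)1_{\Omega_r}$ and $\Sigma_r=e_1+\dots+e_r$. Then $|\Sigma_k|\le Cn$, and $\Sigma_k=n(\hat\theta_n-\theta)$ on $\Omega_k$. By (2),
$$
n^2R_n=\mathbb E\,\Sigma_k^TW\Sigma_k+\tfrac1n\mathbb EW_3(\Sigma_k,\Sigma_k,\Sigma_k)+O\big(1+n^{-2}\mathbb E|\Sigma_k|^4\big).\tag{E7}
$$
Let $b_r$ be the conditional mean of $e_r$ given the earlier rounds. By (E4) and (E5), $|b_r|\le C/n_r$ and $\sum_r|b_r|\le C$. In particular $|\mathbb E\Sigma_r|\le C$. The Burkholder and Minkowski inequalities give $\|\Sigma_r\|_4^2\le C(n_1+\dots+n_r)$. The last term of (E7) is therefore $O(1)$.

For $r\ge2$ define
$$
V_r=I_{\tau_r}(\theta)^{-1}1_{\Omega_r},\qquad\gamma_r=\mathbb E\big[(G_{\tau_r}(\theta)-H(\theta))1_{\Omega_r}\big]\ge0 .
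$$
The conditional second moment of $e_r$ is $n_rV_r+O(1)$, and (4) gives
$$
\mathbb E|V_r-V|^2\le C(\gamma_r+n^{-2}).\tag{E8}
$$
In the quadratic term of (E7), each cross term satisfies $|\mathbb E\Sigma_{r-1}^TWb_r|\le C\sqrt{kn_r}/n_r\le C$. Since $k\le n_1$, it follows that
$$
\mathbb E\,\Sigma_k^TW\Sigma_k=nH+\sum_{r\ge2}n_r\gamma_r+O(n_1).
$$
In the cubic term, round $r$ adds the expectation of
$$
3W_3(\Sigma_{r-1},\Sigma_{r-1},b_r)+3W_3(\Sigma_{r-1},e_r,e_r)+W_3(e_r,e_r,e_r).
$$
The first and last expectations are $O(n/n_r)$ and $O(n_r)$, and they sum to $O(n)$. In the middle one we write $V_r=V+(V_r-V)$. By (E8) it is bounded by
$$
Cn_r\Big(|\mathbb E\Sigma_{r-1}|+\sqrt{n(\gamma_r+n^{-2})}\Big)+C\sqrt n\le Cn_r(1+n\gamma_r)+C\sqrt n .
$$
Substituting into (E7), we arrive at
$$
|\mathcal E_n(\theta)|\le C\Big(n_1+\sum_{r\ge2}n_r\gamma_r(\theta)\Big).\tag{E9}
$$

*Step 5: conclusion.* Split the range of $|\tau_r-\theta|$ into intervals of length $n_{r-1}^{-1/2}$. By (E6),
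$$
\gamma_r(\theta)\le C\sum_{i\ge1}e^{-c(i-1)^2}\,\Gamma\big(\theta,\min(s_1,\,i\,n_{r-1}^{-1/2})\big).
$$
By (E2), (E3) and $\Gamma\le Cs$ respectively, this gives
$$
\int_\Theta\gamma_r\le\frac C{n_{r-1}},\qquad\gamma_r(\theta)\le\frac{C(\theta)}{n_{r-1}},\qquad\gamma_r(\theta)\le\frac C{\sqrt{n_{r-1}}}.
$$
Our schedule has $n_r\le2\alpha n_{r-1}$, and $n_1+k\alpha\le C\phi_k(n)$. Parts 1 and 2 now follow from (E9). The third bound gives
$$
|\mathcal E_n|\le Cn_1+C\sqrt\alpha\sum_r\sqrt{n_r}\le C\sqrt{\alpha n},
$$
which is the uniform estimate in part 3.

For asymptotic normality, let $x_t$ be the outcome on a copy $t$ in a round $r\ge2$, and put $Y_t=V_r\,\partial\log p^{\tau_r}_{x_t}(\theta)$. These are bounded martingale differences with conditional covariance $V_r$. By Step 3, $\Sigma_k-\sum_tY_t$ has $L^1$ norm $O(\sqrt{n_1}+k)=o(\sqrt n)$. By (E8) and $\sum_rn_r\gamma_r=o(n)$, we have $n^{-1}\sum_{r\ge2}n_rV_r\to V$ in probability. The martingale central limit theorem completes the proof. ∎

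## Appendix F: Proof of Proposition 2

The first claim follows from Proposition 1 and Theorems 1 and 2. Suppose now that $\kappa\equiv0$. The $\nabla_j$ commute on $\Theta$, because $[\nabla_i,\nabla_j]=-2i\operatorname{Im}\langle\psi_i|\psi_j\rangle$. Differentiating $\kappa=0$ gives
$$
\operatorname{Im}\langle\nabla_i\psi_l|\nabla_j\psi_{j'}\rangle=-\operatorname{Im}\langle\psi_l|\nabla_i\nabla_j\psi_{j'}\rangle .
$$
This tensor is symmetric in $(i,l)$ and in $(i,j,j')$, so it is totally symmetric. It also changes sign when the two pairs on the left are exchanged, so it vanishes. Moreover $\langle\psi|\nabla_i\psi_j\rangle=-\langle\psi_i|\psi_j\rangle$ is real.

Thus at each $\tau\in\bar\Theta$ the vectors $\psi,\psi_j,\nabla_i\psi_j$ have a real Gram matrix. By Gram–Schmidt they are real combinations of $\psi$ and a frame $(e_a)$. Take for $M_\tau$ the displaced-null basis with this frame.

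For each outcome, $h_j=\operatorname{Im}(\bar ff_j)$ vanishes at $\tau$ together with its gradient. Hence
$$
4\langle\psi_i|\psi_j\rangle-I_\tau(\theta)_{ij}=4\sum_v\frac{h_ih_j}{|f|^2}=O(|\theta-\tau|^4).
$$
So $M_\tau$ is optimal at $\tau$, and $G_\tau(\theta)-H(\theta)\le C|\theta-\tau|^4$. Use two rounds with $n_1=\lceil n^{1/3}\rceil$, which satisfies (E5) for large $n$. By (E6) we have $\gamma_2\le C/n_1^2$, and (E9) gives $|\mathcal E_n|\le Cn^{1/3}$. ∎

## Appendix G: Proof of Theorem 3 on collective measurements

It suffices to treat large $n$. Let $\mathcal P$ be the manifold of pure states with the Fubini–Study symplectic form. For a real function $f$ on $\mathcal P$, write its differential at $\psi$ as $z\mapsto2\operatorname{Re}\langle x_f|z\rangle$, where $x_f,z\in\psi^\perp$.

*Step 1: Poisson commuting estimators.* Fix $\theta_0\in\bar\Theta$. We construct smooth real functions $g^1,\dots,g^m$ which Poisson commute on all of $\mathcal P$ and satisfy, for $\theta$ near $\theta_0$,
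$$
g^j(\rho_\theta)=\theta_j,\qquad\langle x_{g^i}|x_{g^j}\rangle=V_{ij}(\theta)\ \text{ at }\psi_\theta.\tag{G1}
$$
By Lemma 2 there is a smooth frame $e_a(\theta)$ of $\psi_\theta^\perp$ whose first $m$ vectors span $E$. Let $U_\theta$ be the unitary taking $|0\rangle$ to $\psi_\theta$ and $|a\rangle$ to $e_a$. For real $\sigma_a$ let $O_\sigma=\exp\sum_{a>m}\sigma_a(|a\rangle\langle0|-|0\rangle\langle a|)$. Consider
$$
(\theta,\sigma,t)\ \mapsto\ \text{the state of }\ U_\theta O_\sigma\Big(|0\rangle+i\sum_{a=1}^{d-1}t_a|a\rangle\Big),\qquad t\in\mathbb R^{d-1}.
$$
At $\sigma=t=0$ its partial derivatives are the $\psi_j$, the $e_a$ with $a>m$, and all the $ie_a$. These form a real basis of $\psi^\perp$, because $\psi_j-y_j\in iE$ and the $y_j$ span $E$. So $(\theta,\sigma,t)$ are local coordinates on $\mathcal P$.

On the model, the vector $x_{\theta_j}$ lies in $E$ and satisfies $2\langle x_{\theta_j}|y_i\rangle=\delta_{ij}$. By Lemma 2, the coordinate functions $\theta_j$ satisfy (G1).

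The level sets of $q=(\theta-\theta_0,\sigma)$ are pieces of unitary images of real projective space, so they are Lagrangian. The components of $q$ therefore Poisson commute. By the Carathéodory–Jacobi–Lie theorem, they extend to Darboux coordinates $(q,p)$ centred at $\rho_{\theta_0}$.

It remains to make these functions global. Choose a smooth $\beta:\mathbb R^2\to\mathbb R$ supported in a small disc, with $\beta(x,y)=1+x$ near the origin. Choose a smooth $\nu:\mathbb R\to\mathbb R$ equal to $0$ near $0$ and to $1$ near $1$. The functions $\beta_a=\beta(q_a,p_a)$ Poisson commute, and hence so do
$$
g^j=(\theta_0)_j+(\beta_j-1)\prod_{a=1}^{d-1}\nu(\beta_a).
$$
These extend smoothly by constants outside the chart, and they equal $\theta_j$ near $\rho_{\theta_0}$.

*Step 2: quantisation.* On the symmetric subspace of $(\mathbb C^d)^{\otimes n}$ define
$$
T(f)=\binom{n+d-1}{n}\int_{\mathcal P}f(\rho)\,\rho^{\otimes n}d\rho ,
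$$
where $d\rho$ is the invariant probability measure. Write $\langle\cdot\rangle$ for the expectation in $\rho^{\otimes n}$. Clearly $T(1)=\mathbf 1$ and $\|T(f)\|\le\sup|f|$. We use the standard expansions [19]
$$
T(f)T(g)=T\Big(fg+\frac{C_1(f,g)}n+\frac{C_2(f,g)}{n^2}\Big)+O(n^{-3}),\qquad\langle T(f)\rangle=f(\rho)+\frac{\Lambda f(\rho)}n+O(n^{-2}).\tag{G2}
$$
The first holds in operator norm. Here $C_1$ and $C_2$ are bidifferential operators, and $C_1(f,g)$ is bilinear in $df$ and $dg$. The bracket $\{f,g\}=i(C_1(f,g)-C_1(g,f))$ is the suitably normalised Poisson bracket, and $\Lambda$ is a multiple of the Laplacian. By the uniform boundedness principle, the remainders are uniform on bounded subsets of $C^\infty(\mathcal P)$.

We say that an operator *has symbol* $f$ if it equals $T(f+f'/n)+O(n^{-2})$, with $f$ real and $f,f'$ bounded in $C^\infty$. If each $F_i$ has symbol $f_i$, then (G2) and the Leibniz rule give
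$$
\langle F_1\cdots F_N\rangle=\prod_if_i+\frac1n\Big(\sum_i(f_i'+\Lambda f_i)\prod_{l\ne i}f_l+\sum_{i<j}\langle x_{f_i}|x_{f_j}\rangle\prod_{l\ne i,j}f_l\Big)+O(n^{-2}).\tag{G3}
$$
To identify the pair coefficient, note that it equals $C_1(f,g)+\Lambda(fg)-f\Lambda g-g\Lambda f$, which depends only on $df$ and $dg$. It can thus be computed on functions $f(\rho)=\operatorname{Tr}(\rho X)$. For these, $T(f)=(\operatorname{Tr}X+\sum_tX^{(t)})/(n+d)$, and the covariance of two such operators is $n\langle x_f|x_g\rangle/(n+d)^2$.

*Step 3: the measurement.* Choose finitely many smooth real functions $\chi_\alpha$ on $\mathcal P$ with $\sum_\alpha\chi_\alpha^2=1$. By compactness, we can take their supports so small that each $\alpha$ has functions $g^j$ from Step 1 satisfying (G1) whenever $\theta\in\bar\Theta$ and $\rho_\theta\in\operatorname{supp}\chi_\alpha$.

We first apply the instrument with Kraus operators
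$$
Z_\alpha=T(\chi_\alpha)\Big(\sum_{\alpha'}T(\chi_{\alpha'})^2\Big)^{-1/2}.
$$
By (G2), $Z_\alpha$ and $Z_\alpha^*$ have symbol $\chi_\alpha$. Given the outcome $\alpha$, put $T^j=T(g^j)$. We add a pointer in $L^2(\mathbb R^m,ds)$ with a fixed smooth wave function $\varphi$ supported in the unit ball. We apply $\mathcal U=\exp(-in\,s\cdot T)$ and measure the commuting operators $Q^j=\frac in\partial_{s_j}$.

The estimator is the outcome, projected onto a fixed ball containing a neighbourhood of $\bar\Theta$. The loss is then bounded, and (2) holds for all values of the unprojected error $u$.

*Step 4: the disturbance is small.* Let $T^j(a)=e^{ian\,s\cdot T}\,T^j\,e^{-ian\,s\cdot T}$ for $0\le a\le1$ and $|s|\le1$. Duhamel's formula gives
$$
Y^j:=\mathcal U^*Q^j\mathcal U-\theta_j=Q^j+X^j(s),\qquad X^j(s)=\int_0^1T^j(a)\,da-\theta_j .
$$
Since the $g^j$ Poisson commute, (G2) gives $in[s\cdot T,T^j]=T(h)/n+O(n^{-2})$ with $h$ bounded in $C^\infty$.

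Let $h_a$ solve $\dot h_a=\{s\cdot g,h_a\}$ with $h_0=h$. It is the composition of $h$ with a Hamiltonian flow, so it is also bounded in $C^\infty$. By (G2), the derivative in $a$ of $e^{-ian\,s\cdot T}T(h_a)e^{ian\,s\cdot T}$ is $O(1/n)$. Consequently
$$
\frac d{da}T^j(a)=\frac{T(h_a)}n+O(n^{-2}).
$$
Integrating, we see that $T^j(a)$ has symbol $g^j$ and $X^j(s)$ has symbol $g^j-\theta_j$.

By (G2) again, $[T^l(a'),T^j(a)]=O(n^{-2})$. Since $\partial_{s_l}T^j(a)=in\int_0^a[T^l(a'),T^j(a)]\,da'$, we also obtain
$$
[Q^l,X^j]=\tfrac in\,\partial_{s_l}X^j=O(n^{-2}).\tag{G4}
$$

*Step 5: the risk.* Let $\Omega=Z_\alpha\psi_\theta^{\otimes n}\otimes\varphi$. If $\rho_\theta\notin\operatorname{supp}\chi_\alpha$, then (G3) gives $\|\Omega\|^2=O(n^{-2})$. Such an outcome contributes $O(n^{-2})$ to the risk.

Otherwise the symbols of the $X^j$ vanish at $\rho_\theta$. By (G1) and (G3), uniformly in $s$,
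$$
\langle Z_\alpha^*X^jZ_\alpha\rangle=O(n^{-1}),\qquad\langle Z_\alpha^*X^lX^jZ_\alpha\rangle=\frac{\chi_\alpha(\rho_\theta)^2V_{lj}}n+O(n^{-2}).
$$
The corresponding expressions with three or four factors $X$ are $O(n^{-2})$. Each $Q^j$ acting on $\Omega$ only differentiates $\varphi$ and brings a factor $1/n$. With (G4) this gives
$$
Y^j\Omega=X^j\Omega+O(n^{-1}),\qquad Y^lY^j\Omega=X^lX^j\Omega+(X^lQ^j+X^jQ^l)\Omega+O(n^{-2}).
$$
The middle term has norm $O(n^{-3/2})$, and its inner product with $\Omega$ is $O(n^{-2})$. Also $\|X^j\Omega\|=O(n^{-1/2})$ and $\|X^lX^j\Omega\|=O(n^{-1})$.

Taking inner products, the second moments of the commuting operators $Y^j$ in $\Omega$ are $\chi_\alpha(\rho_\theta)^2V/n+O(n^{-2})$. Their third and fourth moments are $O(n^{-2})$. We insert these into (2) and sum over $\alpha$. Since $\sum_\alpha\chi_\alpha^2=1$ and $\operatorname{Tr}(WV)=H$, we obtain
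$$
R_n(\theta)=\frac{H(\theta)}n+O(n^{-2}),
$$
uniformly on $\Theta$. ∎
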